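# Feasible directions with local outer approximants: the number of steps for infinitely many convex constraints

Claude

*Autonomous unpublished manuscript*

## Problem statement and admissible approximants

This paper is concerned with the convex program

$$\min\{c^Tx \mid f_t(x)\le 0\ \ \forall t\in T\}. \tag{P}$$

We write $S$ for its feasible set, $\hat F$ for its optimal value, and $B$ for the closed Euclidean unit ball of $\mathbb R^n$. The standing assumption is:

(A1)
- $T$ is an arbitrary set, and each $f_t:\mathbb R^n\to\mathbb R$ is convex;
- $|c|=1$ and $\varepsilon B\subset S\subset B$, where $\varepsilon\in(0,\frac12]$ is given.

We seek an *$\varepsilon$-solution*, that is, a point $x\in S$ with $c^Tx\le\hat F+\varepsilon$. A convex feasible set with known inner and outer balls is brought to the form (A1) by translating, scaling and, if necessary, decreasing $\varepsilon$.

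As in the method of Blum and Oettli [1], the constraints are not used directly. At the current point $x$ some of them are retained and replaced by convex approximants $\varphi_t(x,\cdot)$. These define a set

$$M(x)=\{\xi\mid \varphi_t(x,\xi)\le0\text{ for the retained }t\}.$$

We ask how the number of steps depends on the range and the accuracy of this substitute for $S$. Both will be measured in an affinely invariant way. Fix $\alpha\ge12$ and $0\le\eta\le1$. For $x\in\operatorname{int}S$ let

$$R(x)=\{h\mid x+h\in S,\ x-h\in S\},\qquad U(x)=x+\alpha R(x).$$

The set $x+R(x)$ is the Macbeath region of $x$ [2]. We require:

(A2)
- $M(x)$ is closed and convex, and $S\subset M(x)$;
- if $x\in\operatorname{int}S$ and $\xi\in M(x)\cap U(x)$, then $(\xi+\eta x)/(1+\eta)\in S$;
- if $x\notin\operatorname{int}S$, then $x\notin\operatorname{int}M(x)$.

Thus a step which stays within the range $\alpha$ and is admitted by the approximants becomes feasible when divided by $1+\eta$. Our scheme never uses the third condition. It is included so that the lower bounds also cover methods which leave $S$.

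**Example:** Let $f_t(x)<0$ for all $t$. By convexity, the second condition holds whenever $f_t\le\eta|f_t(x)|$ on $M(x)\cap U(x)$ for all $t$. This is so in the following cases.

a) The $\varphi_t(x,\cdot)$ are convex minorants of the $f_t$, and $f_t-\varphi_t(x,\cdot)\le\eta|f_t(x)|$ on $U(x)$.

b) The constraints which hold throughout $U(x)$ are dropped, and the others are kept unchanged. Then $\eta=0$. An affine constraint with gradient $a_t$ is kept if $f_t(x)>-\alpha\max\{a_t^Th\mid h\in R(x)\}$. This is a scale-free form of the selection rule $f_t(x)\ge-\alpha$ of [1].

c) Only a grid $T(x)\subset T$ is kept, and each $t$ has a grid point $t'$ with $f_t/|f_t(x)|\le f_{t'}/|f_{t'}(x)|+\eta$ on $U(x)$.

A *method* is a deterministic rule which knows $n,c,\alpha,\eta,\varepsilon$, queries points $x$ one after another, receives the sets $M(x)$, and finally returns a point. Let $K$ be the least number of queries with which some method finds an $\varepsilon$-solution for all $S$ and $M(\cdot)$ satisfying (A1), (A2). As in [1], auxiliary programs are solved exactly, and their arithmetic cost is not counted. Put

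$$N=n/\alpha .$$

For $\alpha\le n$ we construct a method of feasible directions which needs

$$O\big((\sqrt N+\eta N)\log(n/\varepsilon)\big)$$

queries, regardless of $T$ and without any smoothness (theorem 1). For $N\ge100$ and $\varepsilon\le n^{-2}$ this order is optimal among deterministic methods if $\eta\ge N^{-1/2}$. For smaller $\eta$ it is optimal up to a logarithmic factor (theorem 2).

To our knowledge, the best bound previously available under (A2) is the $O(n\log(1/\varepsilon))$ of cutting plane methods [3], [4]. Interior point methods achieve a square root, but use different information. For finitely many linear constraints the factor in front of the logarithm is $\sqrt{|T|}$ in [5], and $\sqrt n$ times a power of $\log|T|$ in [6]. The universal barrier [7] gives $\sqrt n$ for every convex body, but it is defined through the whole of $S$. For exact minimization over Euclidean balls of fixed radius, the corresponding question was settled up to logarithms in [8].

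The first lemma turns (A2) into a rule for the step length.

**Lemma 1:** Let $x\in\operatorname{int}S$, and let $E=z+A$ be a full-dimensional ellipsoid with centre $z$ such that $E\subset x+\gamma R(x)$.

a) If $E'\subset z+\rho A$ with $\rho\ge1$, then $E'\subset x+\rho\gamma R(x)$.

b) Suppose that $E\subset M(x)$, and put

$$\kappa=\frac{\min\{1,\alpha/\gamma\}}{1+\eta},\qquad \lambda=\frac{2\kappa}{3-\kappa},\qquad x'=x+\lambda(z-x). \tag{1}$$

Then $x+u(E-x)\subset S$ for $0\le u\le\kappa$. Moreover $x'\in\operatorname{int}S$ and $E\subset x'+(3/\kappa)R(x')$.

*Proof:* Translate so that $x=0$.

a) Since $R(0)$ is convex and symmetric, $z+A\subset\gamma R(0)$ implies $A\subset\gamma R(0)$. Now write $z+\rho A=(z+A)+(\rho-1)A$.

b) The set $\min\{1,\alpha/\gamma\}E$ lies in $M(0)\cap U(0)$. Hence $\kappa E\subset S$, and $uz+uA\subset S$ for $0\le u\le\kappa$. Since $\frac23\kappa\le\lambda\le\kappa$, we get $x'\in\operatorname{int}S$. For $a\in A$ consider the two points

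$$\lambda z\pm\tfrac\kappa3\big((1-\lambda)z+a\big).$$

The coefficient of $z$ equals $\kappa$ for the upper sign and lies in $[\kappa/3,\kappa]$ for the lower sign. Both points therefore belong to $S$, which is the last assertion. q.e.d.

## Centres and their characterization

A *pair* $p=(z,X)$ consists of a point and a symmetric positive definite matrix. It represents the ellipsoid $E(p)=z+X^{1/2}B$. A *cut* is an affine function $s_i(\xi)=b_i-a_i^T\xi$, $a_i\ne0$, which is nonnegative on $S$. If $s_i(z)>0$, put

$$q_i(p)=a_i^TXa_i/s_i(z)^2 .$$

Then $q_i(p)\le1$ says that $s_i\ge0$ on $E(p)$. Let

$$\psi(q)=\tfrac12\big(\max\{q-\tfrac12,0\}\big)^2 .$$

This function is convex and nondecreasing, and $\psi'$ has Lipschitz constant 1. A *potential* is a function

$$G(p)=\ell^Tz-\tfrac12\log\det X+\sum_i\mu_i\,\psi(q_i(p)),$$

formed with a vector $\ell$, finitely many cuts and numbers $\mu_i\ge0$. Its domain consists of the pairs with all $s_i(z)>0$. Its *mass* is $\sum\mu_i$.

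Let $Q$ be a closed convex set with $S\subset Q\subset B$, on which the cuts of $G$ are nonnegative. The auxiliary program is

$$\min\{G(p)\mid E(p)\subset Q\}. \tag{2}$$

It has a solution. Indeed, it is feasible, and on a sublevel set the eigenvalues of $X$ are at most 1 and bounded away from 0. Hence the $s_i(z)$ are bounded away from 0 there, and the sublevel set is compact.

Inscribed ellipsoids were introduced into convex programming in [4], and their logarithmic volume is considered as a barrier in [6]. The sum in $G$ serves a further purpose. To make an ellipsoid feasible we shall have to shrink it by a factor $1-O(\eta)$, which changes its logarithmic volume by $O(\eta n)$. The sum will absorb the multipliers of (2), so that the first order terms of this change cancel. Cuts far from the ellipsoid have no effect, in the spirit of Vaidya's deletion rule [9].

**Lemma 2:** Let $p$ solve (2). One can append to $G$ finitely many terms, whose cuts are nonnegative on $Q$ and satisfy $q_i(p)=1$, such that $p$ is a stationary point of the resulting potential $G^+$. If $E(p')\subset Q$, then

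$$G(p')-G(p)\ge G^+(p')-G^+(p).$$

*Proof:* The constraints of (2) are

$$g_a(p)=a^Tz+(a^TXa)^{1/2}-\max_{\xi\in Q}a^T\xi\le0\qquad(|a|=1).$$

The index set is compact, $G$ is continuously differentiable, and $g_a$, $\nabla g_a$ are jointly continuous in $(a,p)$. In this situation John's multiplier rule [10] provides finitely many active $a_j$ and numbers $\lambda_0,\lambda_j\ge0$, not all zero, with

$$\lambda_0\nabla G(p)+\sum_j\lambda_j\nabla g_{a_j}(p)=0.$$

Every $g_a$ has a positive derivative in the direction $(0,X)$, so $\lambda_0>0$. For the cut $s_j(\xi)=\max_{\zeta\in Q}a_j^T\zeta-a_j^T\xi$ we have $q_j(p)=1$ and $\nabla q_j(p)=2\nabla g_{a_j}(p)/s_j(z)$. As $\psi'(1)>0$, the first assertion follows. The second holds because $\psi(q_j(p'))\le\psi(1)$. q.e.d.

Let $p$ be stationary for a potential $G^+$, and put $w_i=2\mu_iq_i(p)\psi'(q_i(p))$. Note that $w_i=\mu_i$ if $q_i(p)=1$. Stationarity means

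$$X^{-1}=\sum_i w_i\frac{a_ia_i^T}{a_i^TXa_i},\qquad \ell=-\sum_i w_i\frac{a_i}{s_i(z)}. \tag{3}$$

Multiplying the first equation by $X$ and taking traces gives $\sum w_i=n$. With $y_i(\xi)=s_i(\xi)/s_i(z)-1$, the second equation gives

$$\ell^T(\xi-z)=\sum_i w_iy_i(\xi),\qquad\text{hence}\qquad \ell^Tz\le\min_{\xi\in S}\ell^T\xi+n . \tag{4}$$

For $p'=(z',X')$ in the domain of $G^+$ write $y_i=y_i(z')$ and $r_i=(q_i(p')/q_i(p))^{1/2}$, and define

$$D(p',p)=\sum_i w_i\Big(y_i+\frac{r_i^2-1}2\Big)-\frac12\log\frac{\det X'}{\det X}.$$

We also use the function $\omega(u)=u-\log(1+u)$, $u>-1$, which satisfies

$$\omega(u)\ge\frac{u^2}{2(1+|u|)}\ge\frac{\min\{u^2,|u|\}}4,\qquad u-1\le2\omega(u), \tag{5}$$

$$\theta|u|\le\tfrac12\omega(u)+2\theta^2\qquad(0\le\theta\le\tfrac14). \tag{6}$$

Inequality (6) follows from $\sup_u(\tau u-\omega(u))=-\tau-\log(1-\tau)\le\tau^2$ for $|\tau|\le\frac12$.

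**Lemma 3:** Let $p$ be stationary for $G^+$, let $p'$ lie in the domain of $G^+$, and write $D=D(p',p)$.

a) We have

$$G^+(p')-G^+(p)\ge D\ge\sum_i w_i\big(\omega(y_i)+\tfrac12\omega(r_i^2-1)\big)\ge0 .$$

b) If $q_i(p)\le1$ and $q_i(p')\le1$ for all $i$, then

$$E(p')-z\subset(\tfrac32+32D)\,(E(p)-z).$$

*Proof:* The statements are invariant under affine changes of coordinates and positive scaling of the cuts. So let $z=0$, $X=I$, $|a_i|=1$. Then

$$\sum_i w_ia_ia_i^T=I,\qquad a_i^TX'a_i=r_i^2(1+y_i)^2 .$$

a) The first inequality follows from (4) and the convexity of $\psi$. The second follows from

$$\log\det X'=\sum_i w_i\,a_i^T(\log X')a_i\le\sum_i w_i\log(a_i^TX'a_i),$$

which holds by concavity of the logarithm. This estimate is familiar from Ball's form of the Brascamp–Lieb inequality [11].

b) Only indices with $w_i>0$ matter. For these $\frac12<q_i(p)\le1$, so that $1\le s_i(0)<\sqrt2$ and $|r_i-1|\le1$. Hence $|y_i|\le|z'|$ and $\sum w_iy_i^2\ge|z'|^2/2$. By a) and (5),

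$$D\ge\frac{|z'|^2}{4(1+|z'|)},\qquad\text{so}\qquad |z'|\le4D+2\sqrt D .$$

Let $\sigma_j$ be the eigenvalues of $X'^{1/2}$. We have

$$\sum_j\sigma_j=\sum_i w_i\,a_i^TX'^{1/2}a_i\le\sum_i w_ir_i(1+y_i).$$

Therefore, by the definition of $D$, and again by a) and (5),

$$\sum_j\omega(\sigma_j-1)\le D+\sum_i w_i\Big((r_i-1)y_i-\frac{(r_i-1)^2}2\Big)\le D+\sum_i w_i\min\{y_i^2,|y_i|\}\le5D .$$

By (5), $\max\sigma_j\le1+10D+\sqrt{10D}$. Altogether

$$|z'|+\max_j\sigma_j\le1+14D+6\sqrt D\le\tfrac32+32D .$$

q.e.d.

## Iterative scheme and number of steps

Let $12\le\alpha\le n$, and set

$$\theta=\min\Big\{\tfrac14,\ \max\{30\eta,\sqrt{\alpha/n}\}\Big\},\qquad \delta=\frac{3\eta}{2+3\eta}.$$

Then

$$\theta^2n\ge\frac{\alpha}{16}\ge\frac34,\qquad \delta\le\min\{\tfrac35,3\theta\},\qquad \delta\le\frac{\theta}{20}\ \text{ if }\theta<\tfrac14 . \tag{7}$$

The scheme carries a point $x$, a set $Q$, a pair $p=(z,X)$ and a number $\gamma$ such that

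$$x\in\operatorname{int}S,\qquad E(p)\subset x+\gamma R(x). \tag{8}$$

*Start.* Put $x=0$, $Q=B\cap M(0)$, $\gamma=2$. Let $p=(0,X)$ maximize $\det X$ subject to $E(p)\subset Q$. The argument of lemma 2, applied to the variable $X$ alone, gives cuts which are nonnegative on $Q$ and have $q_i(p)=1$, and numbers $\mu_i=w_i$ satisfying the first equation of (3). Define $\ell$ by the second equation. Then $p$ is stationary for a potential $G^+$ of mass $n$. Since $s_i(0)\ge\varepsilon|a_i|$, we have $|\ell|\le n/\varepsilon$.

To check (8), let $\gamma_0$ be least with $E(p)\subset\gamma_0R(0)$. Lemma 1b) and the symmetry of $E(p)$ give $\gamma_0\le(1+\eta)\max\{1,\gamma_0/\alpha\}$. Hence $\gamma_0\le2$.

*Stage.* Obtain a new potential $G$ from $G^+$ by multiplying all $\mu_i$ by $1-\theta$ and changing $\ell$ as follows. In the first stages, as long as $|\ell|>1$, multiply $\ell$ by $1-\theta$. At the first stage which begins with $|\ell|\le1$, replace $\ell$ by $c$. In all later stages multiply $\ell$ by $1+\theta$. This is the usual two-phase rule of path following [7].

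With $G$ fixed, repeat the following *step*.

(i) Query $x$, and replace $Q$ by $Q\cap M(x)$.

(ii) Find a solution $p'$ of (2), and the least $\rho\ge1$ with $E(p')-z\subset\rho(E(p)-z)$. Replace $\gamma$ by $\rho\gamma$ and $p$ by $p'$.

(iii) With $\kappa,\lambda$ from (1), replace $x$ by $x+\lambda(z-x)$ and $\gamma$ by $3/\kappa$.

Lemma 1 shows that (8) is preserved. Call the step *full* if $\gamma\le\alpha$ after (ii), and *short* otherwise. A full step has $\lambda=1-\delta$ and leaves $\gamma\le6$. The stage ends after two consecutive full steps, and lemma 2 then furnishes the next $G^+$.

*Stop.* Return $x$ at the end of the first stage, after $\ell$ has been replaced by $c$, in which $|\ell|\ge2n/\varepsilon$.

**Theorem 1:** Assume (A1), (A2), $12\le\alpha\le n$ and $0\le\eta\le1$. All query points of the scheme lie in $\operatorname{int}S$. The scheme returns an $\varepsilon$-solution after at most

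$$C\,(\sqrt N+\eta N)\log(n/\varepsilon)$$

queries, where $C$ is an absolute constant.

No effort is made to keep the constants small. Put

$$m=5000,\qquad \Delta=300\,\theta^2n+8\delta^2mn .$$

By (7), $\Delta=O(\theta^2n)$.

After the start, and at the end of each stage, let $\bar x$ be the last query point. Then $x=z+\delta(\bar x-z)$. By lemma 1b) the pair

$$p^*=(x,(1-\delta)^2X)$$

satisfies $E(p^*)\subset S$. We shall show that at these moments

$$\ell^Tx-\min_{\xi\in S}\ell^T\xi\le2n,\qquad \sum_i w_i\,\omega(y_i(\bar x))\le10\,\delta n,\qquad \sum_i\mu_i\le mn, \tag{9}$$

where all quantities refer to $p$ and $G^+$. After the start this follows from (4) and $x=\bar x=z$.

**Lemma 4:** Suppose that (9) holds, and let $G$ be the potential of the next stage. Then every $p'=(z',X')$ in the domain of $G$ with $z'\in B$ satisfies

$$G(p')\ge G(p^*)-\Delta+\tfrac12D(p',p).$$

*Proof:* The symbols $\ell,\mu_i,w_i$ refer to $G^+$. The new linear coefficient has the form $(1+\theta')\ell+v$ with $|\theta'|\le\theta$ and $|v|\le2$. On $B$ the term $v^Tz$ varies by at most $4\le6\theta^2n$.

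— Convexity of $\psi$, together with (4), (6) and lemma 3a), gives

$$G(p')-G(p)\ge D(p',p)-\theta\sum_i w_i\big(|y_i|+\tfrac12|r_i^2-1|\big)-6\theta^2n\ge\tfrac12D(p',p)-9\theta^2n . \tag{10}$$

— To estimate $G(p^*)$, let now

$$y_i=y_i(\bar x),\qquad \bar y_i=\min\{y_i,1\},\qquad d_i=\frac{\delta(1+\bar y_i)}{1+\delta\bar y_i}.$$

Since $|\bar y_i|\le1$, we have $0\le d_i\le\min\{1,2\delta\}$ and $d_i\ge\delta(1+\bar y_i)-2\delta^2$. Furthermore

$$q_i(p^*)=q_i(p)\frac{(1-\delta)^2}{(1+\delta y_i)^2}\le q_i(p)(1-d_i)^2 .$$

The monotonicity of $\psi$, the Lipschitz bound for $\psi'$ and $q_i(p)\le1$ yield

$$\mu_i\big(\psi(q_i(p^*))-\psi(q_i(p))\big)\le-w_i\big(d_i-\tfrac12d_i^2\big)+2\mu_id_i^2\le-\delta w_i(1+\bar y_i)+4\delta^2w_i+8\delta^2\mu_i .$$

Also $\ell^T(x-z)=\delta\sum w_iy_i$ by (4), and $-\log(1-\delta)\le\delta+\delta^2$ since $\delta\le\frac35$. Adding the contributions, we obtain

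$$G(p^*)-G(p)\le\delta\sum_i w_i(y_i-\bar y_i)+\theta\delta\sum_i w_i(|y_i|+2)+5\delta^2n+8\delta^2mn+6\theta^2n .$$

By (5) and (9), $\sum w_i(y_i-\bar y_i)\le20\delta n$. Moreover $|y_i|\le1+(y_i-\bar y_i)$. With (7) it follows that

$$G(p^*)-G(p)\le(30\delta^2+3\theta\delta+6\theta^2)n+8\delta^2mn\le285\,\theta^2n+8\delta^2mn .$$

Together with (10) this proves the lemma. q.e.d.

**Lemma 5:** Suppose that (9) holds before a stage. Then the stage ends after $O(\theta^2n/\alpha)$ steps, and (9) holds again at its end.

*Proof:* Let $p_0$ and $p^*$ be the pairs present before the stage, and let $p_k=(z_k,X_k)$ be the solution found in its $k$-th step. The sets $Q$ decrease and contain $E(p^*)$. Hence

$$G(p_1)\le G(p_2)\le\dots\le G(p^*).$$

— *Number of steps.* Let $D_k=D(p_k,p_{k-1})$. For $k\ge2$ this refers to the potential which lemma 2 attaches to $p_{k-1}$. Lemma 4 gives $D_1\le2\Delta$ and $G(p_1)\ge G(p^*)-\Delta$. Lemmas 2 and 3a) give $D_k\le G(p_k)-G(p_{k-1})$ for $k\ge2$. Therefore

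$$\sum_k D_k\le3\Delta .$$

By lemma 3b), the factor in (ii) satisfies $\rho_k\le\frac32+32D_k$.

Let $\gamma_k$ be the value of $\gamma$ after (ii) in step $k$. Put $g_k=\log\max\{1,\gamma_k/\alpha\}$ and $g_0=0$. By (1), $\gamma_k\le6\rho_k\exp g_{k-1}$. In a short step we thus have, using $\alpha\ge12$,

$$g_k-g_{k-1}\le\log\frac{6\rho_k}\alpha\le\frac{6\rho_k}\alpha-1\le-\frac14+\frac{192D_k}\alpha .$$

In a full step $g_k=0\le g_{k-1}$. Since $g_k\ge0$, summation shows that there are at most $2304\Delta/\alpha$ short steps. The stage therefore has at most $2+4608\Delta/\alpha$ steps, which is $O(\theta^2n/\alpha)$ by (7).

— *First inequality of (9).* From now on $\ell$ is the linear coefficient of $G$. Let $V(x)=\ell^Tx-\min_{\xi\in S}\ell^T\xi$. At the beginning of the stage $V(x)\le\frac52n$. This follows from (9) if $\ell$ was rescaled, and from $S\subset B$ if it was replaced by $c$. By (4), $V(z_k)\le n$ for all $k\ge1$. Hence $V(x)\le\frac52n$ throughout the stage, and two full steps give $V(x)\le n+\frac32\delta^2n\le2n$.

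— *Second inequality.* Let $k$ be the last step, $\bar x$ its query point, and $x^-$ the preceding query point. Step $k-1$ is full, so

$$\bar x=z_{k-1}+\delta(x^--z_{k-1}),$$

and $\bar p=(\bar x,(1-\delta)^2X_{k-1})$ satisfies $E(\bar p)\subset S$. For each cut of $G$ we have $s_i(\bar x)\ge(1-\delta)s_i(z_{k-1})$, and so $q_i(\bar p)\le q_i(p_{k-1})$. Moreover

$$\ell^T(\bar x-z_{k-1})=\frac\delta{1-\delta}\big(V(x^-)-V(\bar x)\big)\le\frac{25}4\,\delta n .$$

Thus

$$G(\bar p)-G(p_k)\le G(\bar p)-G(p_{k-1})\le\tfrac{25}4\delta n+(\delta+\delta^2)n\le10\,\delta n .$$

Lemmas 2 and 3a), applied at $p_k$, give the claim.

— *Third inequality.* The mass of $G$ is at most $(1-\theta)mn$. Let $h$ be the mass appended at $p_k$. We must show $h\le\theta mn$. The appended cuts have $w_i=\mu_i$, so the numbers $w_i$ of the other cuts add up to $n-h$. In particular $h\le n$, which settles the case $\theta=\frac14$.

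Let $\theta<\frac14$. For $u\ge0$, lemma 4 and the Lipschitz bound for $\psi'$ give

$$-\Delta\le G(z_k,(1+u)X_k)-G(p_k)\le-\frac n2\Big(u-\frac{u^2}2\Big)+\frac{n-h}2\,u+\frac{mn}2\,u^2\le-\frac h2\,u+\frac34\,mn\,u^2 .$$

The choice $u=h/(3mn)$ yields $h^2\le12mn\Delta$. By (7), $\Delta\le400\,\theta^2n$ in the present case. Hence $h^2\le4800\,m\theta^2n^2\le(\theta mn)^2$. q.e.d.

*Proof of theorem 1:* The query points are interior by (8). Initially $|\ell|\le n/\varepsilon$, so there are $O(\theta^{-1}\log(n/\varepsilon))$ stages. By lemma 5 the number of queries is $O(\theta N\log(n/\varepsilon))$, and $\theta N\le30\eta N+\sqrt N$. At the end $\ell=\tau c$ with $\tau\ge2n/\varepsilon$. The first inequality of (9) then gives $c^Tx-\hat F\le\varepsilon$. q.e.d.

## Lower bounds and the optimal rate

Throughout this section we assume

(A3) $\quad 12\le\alpha\le n/100,\qquad 0\le\eta\le1,\qquad \varepsilon\le n^{-2}$.

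In particular $n\ge1200$. The auxiliary notation of the last two sections is no longer needed, and $e$ denotes a vector of ones.

We use the resisting oracle technique of Nemirovsky and Yudin [3]. A polyhedron $Q$ is maintained. At each query some inequalities are added to it, and the new $Q$ is given as the answer. The final $Q$ is $S$. The hard problems are thus linear programs, and their approximants arise by omitting constraints.

The queries are grouped into $\nu$ blocks of equal length. If the method stops before all blocks are filled, we submit its output in all remaining places. We may assume that the method itself never repeats a query. Its answers then define a map $M$, which we extend by $M(x)=S$. The problems are described before a translation and scaling, which do not affect (A2).

The definition of $R(x)$ shows that for $x\in\operatorname{int}S$ and every affine function $g\ge0$ on $S$,

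$$g(\xi)\le(1+\alpha)\,g(x)\qquad\forall\xi\in U(x). \tag{11}$$

In the first construction each answer suggests that progress can be made by raising the coordinates named so far. The error $\eta$ conceals that further coordinates must be raised as well.

**Lemma 6:** Under (A3),

$$K\ge\Big\lfloor\frac{\eta N}7\Big\rfloor\Big\lfloor\frac{\log(1/\varepsilon)}{2\log4}\Big\rfloor .$$

*Proof:* Call the two factors $k$ and $\nu$. We may suppose $k\ge1$. With $\beta=\eta/(1+\alpha)$ we have $k\le\beta n/6$. Suppose that a method always makes fewer than $k\nu$ queries. The objective is $e^Tx$, and initially

$$Q=\{x\mid x\ge-e,\ e^Tx\le2n\}.$$

— *Construction.* Block $s$ consists of $k$ queries and uses affine coordinates $y^s$, where $y^1(x)=x$. At a query $x$ choose $j$ with $y^s_j(x)$ minimal, and add the inequalities

$$y^s_i+\beta y^s_j\ge0\qquad(i=1,\dots,n). \tag{12}$$

After the block choose a set $L$ of exactly $k$ indices containing all the chosen $j$. With $d_s=4^{-s}$ define

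$$y^{s+1}_i=\tfrac12(y^s_i+d_s)\quad(i\notin L),\qquad y^{s+1}_j=y^s_j+\frac1{2k}\sum_{i\notin L}y^s_i\quad(j\in L).$$

This change of coordinates is invertible, and

$$e^Ty^{s+1}=e^Ty^s+\tfrac12(n-k)d_s . \tag{13}$$

— *The answers satisfy (A2).* Since $y^s\ge0$ implies $y^{s+1}\ge0$, every answer $Q$ of block $s$ satisfies

$$Q\cap\{y^s\ge0\}\subset S . \tag{14}$$

The case $i=j$ of (12) gives $y^s_j\ge0$ on $Q$. If the query point $x$ lies in $\operatorname{int}Q$, then $y^s_j(x)>0$. By the choice of $j$ all $y^s_i(x)$ are positive, and $x\in\operatorname{int}S$ by (14). This is the third condition of (A2).

If $x\in\operatorname{int}S$ and $\xi\in Q\cap U(x)$, then (11) and (12) give

$$y^s_i(\xi)\ge-\beta y^s_j(\xi)\ge-\eta y^s_j(x)\ge-\eta y^s_i(x)\qquad\forall i .$$

By (14), $(\xi+\eta x)/(1+\eta)\in S$.

— *A good feasible point.* Let

$$W_s=\{x\mid y^s\ge-2d_se,\ e^Ty^s\le0\}.$$

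On $W_{s+1}$ we have $y^{s+1}\ge-\frac12d_se$, and therefore $\sum_{i\notin L}y^{s+1}_i\le\frac12kd_s$. It follows that $y^s_i=2y^{s+1}_i-d_s\ge-2d_s$ for $i\notin L$, and for $j\in L$

$$y^s_j=y^{s+1}_j-\frac1k\sum_{i\notin L}y^{s+1}_i+\frac{n-k}{2k}\,d_s\ge\Big(\frac n{2k}-\frac32\Big)d_s\ge\frac{2d_s}\beta .$$

So all inequalities of block $s$ hold on $W_{s+1}$, and by (13) $W_{s+1}\subset W_s$. The initial $Q$ contains $W_1$. Consequently the point $x^*$ with $y^{\nu+1}(x^*)=0$ belongs to $S$.

— *The error.* The output $\hat x$ has been submitted in block $\nu$. If it is feasible, its least coordinate $y^\nu_j(\hat x)$ is nonnegative. By (13),

$$e^T\hat x-e^Tx^*=e^Ty^\nu(\hat x)-e^Ty^\nu(x^*)\ge\tfrac12(n-k)d_\nu\ge\tfrac n4\,4^{-\nu}.$$

We have $e+B\subset S\subset e+5nB$. After translation by $-e$ and division by $5n$, assumption (A1) holds with $c=e/\sqrt n$, and the error is at least $4^{-\nu}/(20\sqrt n)$. This exceeds $\varepsilon$, because $4^{-\nu}\ge\sqrt\varepsilon$ and $20\sqrt n<n\le\varepsilon^{-1/2}$. q.e.d.

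The second construction exploits the limited range, and it works even for $\eta=0$. It places a staircase of inequalities, of the kind used in [3], over a simplex.

**Lemma 7:** Under (A3),

$$K\ge\frac{\sqrt N}8\Big(1+\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(16n^2/\eta)}\Big\rfloor\Big),$$

where the integer part is read as 0 if $\eta=0$.

*Proof:* Let $\nu$ be the second factor, and put

$$J=\lceil\sqrt N/8\rceil,\qquad b=2(1+\alpha),\qquad H=(J+2)b,\qquad \sigma=\frac{\eta}{2n}.$$

Since $N\ge100$, we have $J+1\le\sqrt N/3$. With $\alpha\ge12$ this gives $JH\le Nb/9\le(n-1)/4$. Suppose that a method always makes fewer than $J\nu$ queries.

— *Construction.* Block $s$ consists of $J$ queries and uses affine coordinates $(u^s,v^s)\in\mathbb R^{n-1}\times\mathbb R$, where $(u^1,v^1)=x$. The objective is $-v^1$, and initially $Q=\{v^1\ge-2\}$. At the beginning of block $s$ intersect $Q$ with

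$$\Gamma_s=\{u^s\ge0,\ \ e^Tu^s\le(n-1)(1-\sigma v^s),\ \ v^s\le n\}.$$

At the $l$-th query $x$ of the block choose $j$ with $u^s_j(x)$ minimal, and add

$$v^s\le u^s_j+lb . \tag{15}$$

After the block let $a^s$ be the vector with entries $H$ at the chosen indices and 0 elsewhere. If $s<\nu$, then $\eta>0$. In this case put $\Lambda=8n/\sigma=16n^2/\eta$ and

$$v^{s+1}=\Lambda(v^s-H),\qquad u^{s+1}=4(u^s-a^s)-\tfrac\sigma2\,v^{s+1}e .$$

— *The answers satisfy (A2).* Let $s<\nu$, and consider a point of $\Gamma_s$ with $v^s\le(J+1)b$. Then $r=H-v^s\ge1$ and $-\sigma v^{s+1}=8nr$. Hence $u^{s+1}\ge(4nr-4H)e\ge0$. Since $1-\sigma v^s\le2r$, also

$$e^Tu^{s+1}\le(n-1)(8r+4nr)\le(n-1)(1-\sigma v^{s+1}).$$

The point therefore lies in $\Gamma_{s+1}\cap\{v^{s+1}\le0\}$, and by induction it satisfies the inequalities of all later blocks. Consequently the $l$-th answer $Q$ of any block $s$ satisfies

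$$Q\cap\{v^s\le(l+1)b\}\subset S . \tag{16}$$

Suppose that the query point $x$ lies in this $Q$. There are two cases. If $-\sigma v^s(x)\le1$, then $u^s_j(x)\le2$, and $v^s(x)\le2+lb$ by (15). Otherwise $\eta v^s(x)<-2n$. In both cases

$$v^s(x)<(l+1)b . \tag{17}$$

By (16), $x\in\operatorname{int}Q$ thus implies $x\in\operatorname{int}S$.

Now let $x\in\operatorname{int}S$ and $\xi\in Q\cap U(x)$. In the first case (11) gives $u^s_j(\xi)\le b$, so $\xi\in S$ by (15) and (16). In the second case $v^s(\xi)+\eta v^s(x)<0$, so (16) applies to $(\xi+\eta x)/(1+\eta)$. In either case this last point belongs to $S$.

— *A good feasible point.* Let

$$Z_s=\{u^s\ge a^s,\ \ e^T(u^s-a^s)\le\tfrac14(n-1),\ \ H\le v^s\le H+1\}.$$

On $Z_s$ we have $e^Tu^s\le\frac12(n-1)$, $v^s\le n$ and $\sigma v^s\le\frac12$. Thus $Z_s\subset\Gamma_s\cap\{v^s\ge0\}$, and the inequalities (15) of block $s$ hold on $Z_s$.

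On $\Gamma_{s+1}\cap\{v^{s+1}\ge0\}$ the vector $4(u^s-a^s)=u^{s+1}+\frac\sigma2v^{s+1}e$ is nonnegative with sum at most $n-1$. There we also have $0\le v^s-H\le n/\Lambda\le1$. Hence $Z_{s+1}\subset Z_s$, and so $Z_\nu\subset S$. In particular $S$ contains a point with $v^\nu=H$.

— *The error.* The output $\hat x$ is the last query of block $\nu$. If it is feasible, (17) gives $v^\nu(\hat x)<H-b$. Its error is therefore at least $b\Lambda^{1-\nu}\ge b\sqrt\varepsilon$, where the power is read as 1 if $\nu=1$.

The set $S$ contains the ball of radius $\frac12$ about $(\frac12e,-1)$ and lies in the concentric ball of radius $5n$. After translation and division by $5n$, assumption (A1) holds, and the error is at least $b\sqrt\varepsilon/(5n)>\varepsilon$. q.e.d.

Under (A3) we have $\log(n/\varepsilon)\le\frac32\log(1/\varepsilon)$, and $\eta\ge N^{-1/2}$ implies $\eta N\ge10$. Theorem 1 and lemmas 6 and 7 therefore yield the main result.

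**Theorem 2:** There are absolute constants $C_1,C_2>0$ with the following property. Assume (A3), and let $N=n/\alpha$. Let $K$ be the least worst-case number of queries of a deterministic method for (P) under (A1), (A2).

a) If $N^{-1/2}\le\eta\le1$, then

$$C_1\,\eta N\log\frac1\varepsilon\ \le\ K\ \le\ C_2\,\eta N\log\frac1\varepsilon .$$

b) If $0\le\eta\le N^{-1/2}$, then

$$C_1\sqrt N\Big(1+\frac{\log(1/\varepsilon)}{\log(n/\eta)}\Big)\ \le\ K\ \le\ C_2\sqrt N\log\frac1\varepsilon ,$$

where the quotient is read as 0 for $\eta=0$.

The upper bounds are attained with strictly feasible iterates, for any number of convex constraints. The lower bounds hold already for linear programs, and also for methods which query infeasible points.

For fixed $\alpha$, and within (A3), the interior point order $\sqrt n\log(1/\varepsilon)$ of [7] can thus be reached from local approximants exactly when $\eta=O(n^{-1/2})$. With any fixed $\eta>0$, no deterministic method improves on the cutting plane order $n\log(1/\varepsilon)$ of [3], [4]. We leave open the logarithmic gap in b), and whether randomization can reduce the term $\eta N$.
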